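# Limits of Approximation for a Bottleneck Steiner Tree Problem in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bottleneck Steiner tree problem asks how to connect $n$ terminals, using at most $k$ additional points, so that the longest edge is as short as possible. Wang and Du gave a 2-approximation and showed that, if $P\ne NP$, it is optimal in the rectilinear plane. We study how far the ratio 2 can be improved for other efficiently computable norms. Let $s_m$ be the largest possible separation of $m$ points in the unit ball. If $P\ne NP$, no polynomial-time algorithm has ratio below $s_4$, which is $\sqrt{8/3}$ in Euclidean 3-space. If $s_3<2$, ratio $2-(2-s_3)/22$ is attainable. Hence, if $P\ne NP$, the best improvement over 2 in $\ell_p$, for $1<p<\infty$ and any dimension at least two, is $\Theta(1/q)$, where $q=\max\{p,p/(p-1)\}$. In time $2^{O(k)}$ times a polynomial, every fixed ratio above $\max\{1,\lim s_m\}$ is attainable. For $\ell_p$ of unbounded dimension, $1<p<\infty$, this bound is $2^{1-1/q}$, and it is exact unless $FPT=W[2]$.

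**Key Words.** Steiner tree, Normed space, Packing constant, Hardness of approximation.

## 1. Introduction

A *Steiner tree* for a set $P$ of terminals is a tree whose vertices include $P$. Its other vertices are *Steiner points*, and we assume that none of them is a leaf. Edges may cross and vertices may coincide. Splitting the tree at its terminals gives its *full components*. The tree is *3-restricted* if every full component has at most three terminals.

In the *bottleneck Steiner tree problem* we are given $n\ge2$ terminals and an integer $k\ge1$. We seek a Steiner tree with at most $k$ Steiner points whose longest edge has the least possible length, denoted by $OPT$. This models the placement of $k$ relays so as to minimize a common transmission range. Wang and Du [16] obtained ratio 2 by subdividing a minimum spanning tree. Assuming $P\ne NP$, they proved lower bounds of $2$ in the rectilinear plane and $\sqrt2$ in the Euclidean plane.

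Throughout, $X$ is either $\mathbb R^d$ for a fixed $d\ge2$, or the space of finitely supported real sequences. In the second case an instance lives in the first $d$ coordinates, and $d$ is part of the input. We assume that the norm lies between constant multiples of the $\ell_\infty$ and $\ell_1$ norms, and can be evaluated to any precision in polynomial time. Terminals are rational. As in [16], running times may be polynomial in $k$. Define

$$s_m=\sup\Big\{\min_{i\ne j}\|u_i-u_j\| : \|u_1\|,\dots,\|u_m\|\le1\Big\},\qquad s_\infty=\lim_{m\to\infty}s_m .$$

For the $\ell_p$ norm, with $p$ rational or infinite, put $q=\max\{p,p/(p-1)\}$. We prove the following.

- **(a)** If $P\ne NP$, no polynomial-time algorithm has ratio below $s_4$.
- **(b)** If $s_3<2$, a polynomial-time algorithm has ratio $2-(2-s_3)/22$.
- **(c)** Every fixed ratio above $\max\{1,s_\infty\}$ is attainable in time $2^{O(k)}$ times a polynomial. For $\ell_p$ of unbounded dimension this bound cannot be lowered unless $FPT=W[2]$.

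For $1<p<\infty$, if $P\ne NP$, results (a) and (b) place the best polynomial-time ratio between $2-1.4/q$ and $2-1/(44q)$ in every dimension at least two. They do not narrow the known gap in the Euclidean plane.

## 2. Lower Bounds

**THEOREM 1.** *If $P\ne NP$, the bottleneck Steiner tree problem in $X$ has no polynomial-time approximation with ratio smaller than $s_4$. In particular, the ratio is at least $2^{1-1/q}$ in the $\ell_p$ plane, and at least $2(2/3)^{1/p}$ in $\ell_p^3$. For Euclidean 3-space the latter is $\sqrt{8/3}>1.632$.*

**THEOREM 2.** *Let $\rho\ge1$. Suppose that for every $m$ one can find, in time polynomial in $m$, $m$ integer vectors with polynomially bounded entries whose mutual distances exceed $\rho$ times their largest norm. Then, unless $FPT=W[2]$, no $\rho$-approximation runs in time $f(k)$ times a polynomial, for any computable $f$.*

*The hypothesis holds in $\ell_p$ of unbounded dimension for $\rho=2^{1-1/q}$ when $1<p<\infty$, and for every $\rho<2$ when $p\in\{1,\infty\}$.*

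Both theorems follow from one construction, which extends the reduction of [16]. A *network* is a bipartite graph between *junctions* and at least two *wires*, with no isolated vertex. A *connector* is a set of junctions that, together with all the wires, induces a connected subgraph. We use two kinds of network.

1. The junctions and wires are the vertices and edges of a planar graph of maximum degree 4. Connectors are connected vertex covers, and deciding whether there is one of size at most $k$ is NP-hard [9].
2. The junctions and wires are the sets and elements of a set system, and one extra wire is incident with every junction. Connectors are set covers, so the same question is W[2]-hard with parameter $k$ [6].

**LEMMA 3.** *Let $\rho\ge1$, and let $u_1,\dots,u_m\in\mathbb Z^d$ have largest norm $R$ and mutual distances greater than $\rho R$. Consider a network whose junctions have degree at most $m$. Assume that $d\ge3$, or else that $d=2$, $m=4$, the $u_i$ are fixed and the network is of the first kind. In time polynomial in $d$, $R$, $k$ and the size of the network, we can construct terminals with the following properties.*

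(i) *If there is a connector of size at most $k$, then $OPT\le R$.*

(ii) *From any Steiner tree with at most $k$ Steiner points and edges of length at most $\rho R$, such a connector can be read off.*

**PROOF.** We first note that

$$\|su_i-tu_j\|>\rho R\qquad(i\ne j,\ s,t\ge1).\tag{1}$$

Indeed, let $s\le t$ and $\varphi(\tau)=\|u_i-\tau u_j\|$. This function is convex and $\varphi(0)\le R<\varphi(1)$. Hence $s\varphi(t/s)\ge\varphi(1)>\rho R$. Also, the $u_i$ are nonzero and span distinct rays.

We draw the network with segments whose endpoints are integer points with polynomially bounded coordinates. A junction becomes a point $c$, and each incident wire receives its own *stub* $[c,c+u_i]$. A wire consists of its stubs and further segments connecting their outer ends. We require that stubs at different junctions are disjoint, and that segments of different wires are disjoint unless they are stubs at one junction.

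For $d\ge3$, space the junctions along a line and draw all the stubs. Then, for each wire in turn, choose a hub $h$ and join it to the outer end $z$ of each of the wire's stubs. The point $z$ lies on no segment $\sigma$ already drawn for another wire. So $[z,h]$ can meet $\sigma$ only if $h$ lies in the affine hull of $z$ and $\sigma$. This flat contains at most $G^2$ points of the grid $\{1,\dots,G\}^3\times\{0\}^{d-3}$. There are polynomially many flats, so a suitable hub exists for polynomial $G$.

For $d=2$, take an orthogonal grid drawing of the planar graph [15]. Fix four polygonal paths inside a square that lead from its center to the midpoints of its sides, start in the directions $u_1,\dots,u_4$, and meet only at the center. Magnify the drawing by a constant and use this pattern around every vertex.

The squared Euclidean distance between two disjoint segments of the drawing is a positive ratio of Gram determinants of at most three integer vectors. It is therefore at least inverse polynomial. Magnify the drawing by a polynomially bounded integer so that disjoint segments are more than $(k+1)\rho R$ apart. Shorten each magnified stub so that it starts at $c+u_i$, where $c$ is the new position of its junction. Put terminals at the ends of all segments, and along them at spacing at most $R$.

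Steiner points at the junctions of a connector now give (i).

For (ii), consider a full component with terminals on at least two wires. By (1) and the separation of disjoint segments, it contains a Steiner point. Any two of its terminals are within distance $(k+1)\rho R$. Hence all of them lie on stubs, and these stubs belong to a single junction. There are at most $k$ such components. As the tree is connected, their junctions form a connector. □

**PROOF OF THEOREM 1.** Let $1\le\rho<s_4$. Choose four rational points of the unit ball with mutual distances greater than $\rho$, and clear denominators. By Lemma 3, a $\rho$-approximation decides the connector problem for networks of the first kind.

In the $\ell_p$ plane, the points $\pm e_1,\pm e_2$ give $s_4\ge2^{1/p}$, and the points $(\pm1,\pm1)$ give $s_4\ge2^{1-1/p}$. In $\ell_p^3$, the four points $(\pm1,\pm1,\pm1)$ with an even number of minus signs give $s_4\ge2(2/3)^{1/p}$. □

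**PROOF OF THEOREM 2.** Apply Lemma 3 to networks of the second kind. The reduction preserves $k$. It remains to give the vectors for $\ell_p$.

For $p\le2$, use one coordinate for each pair $i<j$, equal to $1$ in $u_i$, to $-1$ in $u_j$, and to $0$ in the other vectors. Then $R^p=m-1$ and $\|u_i-u_j\|^p=2(m-2)+2^p$. This exceeds $2R^p$ when $p>1$.

For $p\ge2$, round $m$ up to a power of two. Take the rows of a Sylvester–Hadamard matrix with its constant column deleted. Then $R^p=m-1$ and $\|u_i-u_j\|^p=2^{p-1}m>2^{p-1}R^p$.

For $p=1$ and $p=\infty$ these constructions give distance exactly $2R$. □

## 3. An Approximation with Ratio Below 2

We show that a 3-restricted tree beats ratio 2 whenever $s_3<2$. The induction of [16] keeps track of unused Steiner points and of a nearby terminal. We also keep track of a place at which one more terminal can be attached.

**LEMMA 4.** *Let $0<\delta\le1/2$ and $s_3\le2-\delta$. Put $\eta=\delta/21$ and $\rho=2-\eta$. Every Steiner tree with edges of length at most 1 can be replaced by a 3-restricted tree with no more Steiner points and with edges of length at most $\rho$.*

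**PROOF.** It suffices to treat one full component, and to count edges instead of Steiner points. Root the component at a terminal. A *branch at $v$* is an edge from $v$ to a child, together with everything below that child.

A *port* of a 3-restricted tree is a terminal, or a Steiner point in a full component with two terminals. Joining a port by a path to a terminal of another 3-restricted tree gives a 3-restricted tree.

A union of branches at $v$ has *record* $(e,a,b)$, where $e\ge1$ is an integer, if its terminals below $v$ have a 3-restricted tree with edges of length at most $\rho$ that

- has at least $e$ fewer edges than the union of branches,
- has a terminal within distance $a$ of $v$, and
- has a port within distance $b$ of $v$.

The *slack* of the record is $w=2e-a-b$. The record is *plain* if $a=b=e$. It is *strong* if

$$w\ge20\eta\quad\text{and}\quad a\le e+1+w.\tag{2}$$

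Plain records also satisfy the second inequality. We show by induction that every branch has a plain or strong record.

A branch with one edge has record $(1,1,1)$. Now let the first edge of a branch lead from $y$ to a Steiner point $v$. We combine the records of the branches at $v$, two at a time, by three rules.

*Rule 1.* If $a_1+b_2\le\rho e_2$, join the terminal of the first record to the port of the second by a path of $e_2$ edges. The first record holds for the union.

*Rule 2.* If both records equal $(j,j,j)$ and their terminals are within distance $\rho j$, join these terminals by $j$ edges. The same record holds for the union.

If Rule 1 applies in neither order, put $N=e_1+e_2$. Adding the two failed inequalities gives

$$w_1+w_2<\eta N.\tag{3}$$

*Rule 3.* Suppose that (3) holds and $N\ge21$. Since $\eta\le1/42$,

$$a_1+a_2\le N+2+w_1+w_2<1.12N.$$

Join the two terminals along the broken line through $v$, cut into $\lceil(a_1+a_2)/\rho\rceil<0.62N$ equal pieces. Some vertex of this path is within distance 1 of $v$, and it is a port. We obtain a record with $e>0.38N$, $a\le0.56N$ and $b=1$. Its slack exceeds $0.2N-1>20\eta$. Moreover $2a+b\le3e+1$, which is the second inequality of (2). So the record is strong.

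Apply the rules until none applies. If one record remains, adding 1 to each entry gives a record of the same type at $y$.

Otherwise any two remaining records satisfy (3) with $N\le20$, so both are plain. If $e_1<e_2$, then $a_1+b_2\le2e_2-1\le\rho e_2$ and Rule 1 would apply. Thus all remaining records equal $(j,j,j)$ for one $j\le10$. Their terminals lie within distance $j$ of $v$, and by Rule 2 they are more than $\rho j>s_3j$ apart. So there are exactly two of them, $x_1$ and $x_2$.

Let $t=\|y-v\|\le1$. Let $z$ be the point at distance $j$ from $v$ on the ray through $y$, using any ray if $t=0$. Two of $x_1,x_2,z$ are within distance $(2-\delta)j$, and we may assume that they are $x_1$ and $z$. By convexity,

$$\|x_1-y\|\le\Big(1-\frac tj\Big)j+\frac tj(2-\delta)j\le j+1-\delta .$$

We join $x_1$ to $x_2$ by $j+1$ edges. At $y$ this gives $e=j$ and $a=j+1-\delta$. The path is chosen as follows.

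- If $j=1$, put its Steiner point on $[v,y]$ at distance $\min\{t,1-\eta\}$ from $v$. We may take $b=\eta$.
- If $j=2$, put one Steiner point on $[v,x_1]$ within $\eta$ of $v$ and within $\rho$ of $x_1$. It is within $2+\eta\le2\rho$ of $x_2$, so one more point completes the path. We may take $b=1+\eta$.
- If $3\le j\le10$, cut the broken line $x_1vx_2$ into equal pieces, of length at most $20/11$. We may take $b=2$.

In each case the slack is at least $\delta-\eta=20\eta$, and $a\le e+1$. The record is strong, and the induction is complete.

At the root we have $\min\{a,b\}\le e$. A path of $e$ edges therefore attaches the root terminal. □

The algorithm is as follows. Let $\beta$ be the length of the longest edge of a minimum spanning tree of $P$. Then $\beta/(k+1)\le OPT\le\beta$. By trying polynomially many values, we may assume that we know $\lambda$ with $OPT\le\lambda\le(1+\varepsilon)OPT$, for a small fixed $\varepsilon$.

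Give each pair and each triple of terminals a cost, namely the number of Steiner points in a cheapest full component on it with edges of length at most $\rho\lambda$. For a triple, try all numbers $m_1,m_2,m_3\le k+1$ of edges on the three legs. Test whether the balls of radii $m_i\rho\lambda$ about the terminals meet. The ellipsoid method [10] does this with an error that lengthens edges by a factor of at most $1+\varepsilon$.

It remains to find a cheapest spanning tree in a hypergraph with edges of sizes 2 and 3. This is a weighted linear matroid parity problem, as in [14]. Iwata and Kobayashi [11] solve that problem in deterministic polynomial time.

We can take $\delta$ arbitrarily close to $2-s_3$, since an equilateral triangle centered at its centroid shows that $s_3\ge3/2$. Choosing $\varepsilon$ small enough gives the following theorem.

**THEOREM 5.** *If $s_3<2$, the bottleneck Steiner tree problem in $X$ has a deterministic polynomial-time approximation with ratio $2-(2-s_3)/22$.*

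By compactness, $s_3<2$ for every strictly convex norm of finite dimension. For $\ell_p$ we use an inequality of Wells and Williams [18], valid in all dimensions:

$$s_m\le2\Big(\frac m{2m-2}\Big)^{1/q}.\tag{4}$$

To recall its proof, the map $(u_i)\mapsto(u_i-u_j)_{i<j}$ has norm at most $\sqrt m$ on $\ell_2(\ell_2)$, and at most $m-1$ on $\ell_1(\ell_1)$ and $\ell_1(\ell_\infty)$. By interpolation its norm on $\ell_{q/(q-1)}(\ell_p)$ is at most $m^{1/q}(m-1)^{1-2/q}$, which yields (4).

In particular, $2-s_3\ge2-2(3/4)^{1/q}\ge1/(2q)$. On the other side, $2-2^{1-1/q}<1.4/q$.

**COROLLARY 6.** *Let $1<p<\infty$. In $\ell_p$ of any dimension at least two, fixed or unbounded, ratio $2-1/(44q)$ is attainable in polynomial time. Ratio $2-1.4/q$ is not, unless $P=NP$.*

## 4. A Fixed-Parameter Approximation

We now match Theorem 2. A grid of possible Steiner points is too large in high dimension. We construct instead a set of candidates whose size is bounded independently of the dimension.

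**LEMMA 7.** *Fix integers $\Delta,L\ge2$. In polynomial time one can compute a set $C$ of $(nk)^{O(1)}$ points with the following property. Suppose that $P$ has a Steiner tree with at most $k$ Steiner points, degrees at most $\Delta$, and edges of length at most 1. Then it has a Steiner tree with at most $k$ Steiner points, all in $C$, and edges of length at most $(L+3)/(L-1)$.*

**PROOF.** Consider a full component that is not a single edge, and root it at a Steiner point. Let $g(v)$ be the least number of edges from $v$ down to a leaf. At each Steiner point designate a child that attains this minimum. Following designated children gives a path $\pi(v)$ from $v$ to a terminal $a(v)$.

A vertex with at least two children is *high* if $g(v)\ge2L$, and *low* otherwise. Let $Z$ be the number of edges whose upper end has $g\ge L$. We modify the component in three steps.

*Step 1: cutting.* For each high vertex $v$, take an edge to an undesignated child $c$, followed by $\pi(c)$. These paths are edge-disjoint. The path of $v$ contains at least $g(v)-L+1\ge g(v)/2$ edges counted by $Z$. Thus the values $g(v)$ of the high vertices sum to at most $2Z$.

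Classify the high vertices by their number of high proper ancestors modulo $2L$. In some class the sum is at most $Z/L$. For each nonroot vertex $v$ in this class, detach the subtree of $v$ and leave a copy of $\pi(v)$ in its place. This adds at most $Z/L$ Steiner points in total.

We obtain a family of rooted trees that are connected through shared terminals. Each is a copy of a subtree of the component. The values of $g$ are unchanged, so at least $Z$ edges still have an upper end with $g\ge L$. Every downward path now contains at most $2L$ high vertices.

*Step 2: blending.* Put $H=4L^2$, and let $\ell(v)$ be the number of low proper ancestors of $v$ in its tree. For $i=0$ and $i=1$ separately, form *pieces* by deleting every edge from a low vertex to a child $c$ with $\ell(c)\equiv iH\pmod{2H}$. A downward path in a piece contains at most $2H$ low and $2L$ high vertices. Hence a piece has $O(1)$ leaves and $O(1)$ low vertices.

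To each piece attach the following convex constraints on the positions of its vertices:

- terminals are fixed;
- edges have length at most 1;
- each low vertex $v$ is within distance $2L$ of $a(v)$.

The original positions satisfy them. Such a system is specified by a tree of bounded size, $O(1)$ path lengths not exceeding $k+1$, and $O(1)$ terminals. There are therefore only $(nk)^{O(1)}$ possible systems. For every feasible one, the ellipsoid method finds positions that violate each length bound by at most $1/L$. Let $C_0$ consist of $P$ and all the points so found.

Let $x_v^i\in C_0$ be the position computed for $v$ in its piece of type $i$. Move $v$ to

$$x_v=\theta_vx_v^0+(1-\theta_v)x_v^1,\qquad \theta_v=\frac{\operatorname{dist}(\ell(v),2H\mathbb Z)}H .$$

Terminals do not move. For an edge from $v$ to a child $c$,

$$x_v-x_c=\theta_c(x_v^0-x_c^0)+(1-\theta_c)(x_v^1-x_c^1)+(\theta_v-\theta_c)(x_v^0-x_v^1).$$

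If the edge was deleted for $i=0$, then $\theta_c=0$. If it was deleted for $i=1$, then $\theta_c=1$. So the first two terms together have norm at most $1+1/L$. The third vanishes unless $v$ is low, and then its norm is at most $(4L+2/L)/H\le2/L$. All edges now have length at most $1+3/L$.

*Step 3: compressing.* Fix a residue $j$ modulo $L$. Consider each vertex $u$ with depth congruent to $j$ and $g(u)\ge L$. For $1\le i\le L$, move every vertex $i$ levels below $u$ to the point a fraction $(i-1)/(L-1)$ of the way from its parent to itself. Here we use the positions from Step 2.

The vertex $u$ and the vertices $L$ levels below it stay fixed. Thus no terminal moves, and different choices of $u$ do not interfere. The bound on edge lengths grows by the factor $L/(L-1)$, to $(L+3)/(L-1)$.

The children of $u$ now coincide with $u$, and we merge them with it. Summed over all $j$, the number of Steiner points saved is at least $Z$. Some $j$ therefore recovers the points added in Step 1.

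Let $C_1$ contain all convex combinations of two points of $C_0$ whose coefficients are multiples of $1/H$. Obtain $C$ from $C_1$ in the same way, with multiples of $1/(L-1)$. All final positions lie in $C$. A spanning tree of the union of the modified components is the required tree. □

**THEOREM 8.** *For every fixed $\rho>\max\{1,s_\infty\}$, the bottleneck Steiner tree problem in $X$ has a deterministic $\rho$-approximation running in time $2^{O(k)}$ times a polynomial. The implied constant and the degree of the polynomial depend on $\rho$ and $X$.*

**PROOF.** Choose $\sigma$ with $\max\{1,s_\infty\}<\sigma<\rho$, and $M$ with $s_{M+1}\le\sigma$. Guess $\lambda$ as in Section 3 and scale so that $\lambda=1$.

Root an optimal tree. The children of any vertex can be covered by at most $M$ disjoint paths with edges of length at most $\sigma$. To see this, start with one-vertex paths. While more than $M$ remain, select one end of each. Two selected ends are within distance $\sigma$, and we join them.

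Replace the edges from each vertex to its children by these paths and one edge to an end of each path. The new tree has degrees at most $M+2$ and edges of length at most $\sigma$. Apply Lemma 7 with $\sigma$ as the unit of length.

Form the graph on $P\cup C$ that joins points within distance $\sigma(L+3)/(L-1)$. It connects $P$ using at most $k$ other vertices.

The subgraph induced by $P$ has at most $Mk$ components. Indeed, if there are at least two, each contains a neighbor of a Steiner point in the optimal tree. One Steiner point has neighbors in at most $M$ of them, since $s_{M+1}\le\sigma$.

Contract these components. The Dreyfus–Wagner algorithm [7] connects them with the fewest additional vertices in time $3^{Mk}$ times a polynomial. For large $L$, and sufficient accuracy in $\lambda$ and in evaluating the norm, the ratio is at most $\rho$. □

By (4), $s_\infty\le2^{1-1/q}$ in $\ell_p$. Theorems 2 and 8 therefore meet.

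**COROLLARY 9.** *Let $1<p<\infty$ and assume $FPT\ne W[2]$. In $\ell_p$ of unbounded dimension, a fixed ratio $\rho$ is attainable in time $f(k)$ times a polynomial if and only if $\rho>\max\{2^{1/p},2^{1-1/p}\}$.*

## 5. Discussion

Wang and Du left open whether their own algorithm has ratio below 2 in the Euclidean plane, and gave an example with ratio $\sqrt3$. Its ratio is exactly 2. Take the terminals $(i,(-1)^i\sqrt3/2)$ for $1\le i\le n$, with $n\ge4$, and let $k=n-2$. All distances are at least 2, and some edge of any spanning tree receives no Steiner point. On the other hand, space the $k$ points evenly from $(1,0)$ to $(n,0)$, at distance $r=(n-1)/(n-3)$. Every terminal is within $\sqrt{3+r^2}/2\le r$ of one of them. The ratio is at least $2/r$, which tends to 2.

The main open question is whether $s_4$ is the exact polynomial-time threshold for $\ell_p$. We have determined only the order of its distance from 2. A positive answer would give $\sqrt2$ in the Euclidean plane, rather than the value $\sqrt3$ conjectured in [16]. Theorem 5 also says nothing about norms with $s_4<s_3=2$.

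In the Euclidean plane, 3-restricted trees were used by Wang and Li [17] to obtain ratio about 1.866, and by Du, Wang and Xu [8] to obtain a randomized ratio $\sqrt3+\varepsilon$. The algorithm of Section 3 follows their scheme. The new ingredient is Lemma 4, which gives a weaker constant in that plane but holds in every dimension and for every norm with $s_3<2$. Brazil et al. [4] proved a lower bound of $2^{1/p}$ for the 2-connected variant in $\ell_p$ planes.

Bandyapadhyay et al. [1] solved the planar problem exactly in time $k^{O(k)}n^{O(1)}$. For the total-length objective with given candidates, Bhore et al. [2] proved fixed-parameter tractability in fixed dimension and W[1]-hardness in dimension $O(\log n)$. Kisfaludi-Bak and Marx [12] proved APX-hardness for Steiner trees in unit ball graphs in $\mathbb R^3$.

Packings of the unit ball are a standard tool when the number of Steiner points is minimized for a given edge length [5]. The constants $s_m$ were studied, in an equivalent form, by Kottman [13]. Step 1 of Lemma 7 adapts the decomposition of Borchers and Du [3], and Step 2 is a partition of unity of the kind used for Lipschitz extension.
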